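\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Reconstruction Error of Deep Normalizing Flows\\ for Low-resolution Image Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow-based low-resolution representation applies an invertible network to the tight frame coefficients of an image in $\R^n$ and keeps $d$ of the outputs. Bao, Pang, Shen, Zheng and Zou analyzed the optimal reconstruction error of a single block and left the multi-layer case open. This work determines the error for affine coupling networks with any number of blocks and levels, for every data distribution with finite second moment. With $M$ blocks per level and decimation factor $s$, it equals the least error of an explicit family of $D=d+\frac{M-1}{s-1}(n-d)$ adaptive linear measurements. With general orthogonal mixing it is at most the sum of the covariance eigenvalues beyond the $D$-th, with equality for Gaussian data. For filter banks and data with a density, it vanishes exactly when $M\ge s$. We also prove that redundant frames can strictly outperform orthonormal bases, find the sharp exponent of the loss caused by quantization for Gaussian data, and show that two residual blocks always give infimal error zero.
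\end{abstract}

\section{Introduction}
Images are often stored and transmitted at reduced resolution and enlarged again for use. A low-resolution (LR) representation is a map $\varphi:\R^n\to\R^d$, $d<n$, designed so that little is lost in this round trip. The LR2Flow model of Bao et al.~\cite{bao} builds it from a wavelet tight frame $W$ and an invertible network $\mathcal F$:
\[
\varphi(x)=[\mathcal F(Wx)]_{1:d},\qquad \hat x=W^\top\mathcal F^{-1}(\varphi(x),z),\qquad z\sim\mathcal N(0,\sigma^2I).
\]
The network has $T$ levels of $M$ blocks, and each level divides the dimension by a factor $s$. This leads to a basic question: \emph{how does the optimal error $e^*=\inf\E\|x-\hat x\|^2$ depend on the depth and on the frame?}

Two exact answers are given in~\cite{bao}. For one affine coupling layer, and for one orthogonal matrix acting on centered data, they are respectively
\begin{equation}\label{eq:old}
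e^*=\E\|x-\E[x\mid W_Lx]\|^2
\qquad\text{and}\qquad
e^*=\sum_{i>d}\lambda_i+(n-d)\sigma^2
\end{equation}
(Proposition~3.1 and Theorem~C.1 there). Here $W_L$ is the low-pass part of $W$, and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of the data covariance. In both cases $\varphi$ is linear. The multi-layer networks used in practice are left open in \cite[Remark~3.5]{bao}.

We solve this problem for affine couplings. For all $T$ and $M$, the first formula in \eqref{eq:old} holds with $W_Lx$ replaced by an optimized sequence of
\begin{equation}\label{eq:D}
D=d+\frac{M-1}{s-1}\,(n-d)
\end{equation}
adaptive linear measurements (Theorem~\ref{thm:main}). If the blocks may use arbitrary orthogonal matrices, the second formula improves to $e^*\le\sum_{i>D}\lambda_i$, with equality for Gaussian data (Theorem~\ref{thm:spectral}). For two-dimensional images with a density, four blocks per level are necessary and sufficient for $e^*=0$ (Theorem~\ref{thm:threshold}).

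The analysis also identifies the benefit of redundancy. In the single-level grayscale model, the B-spline frame is never worse than the Haar basis, and below four blocks it is strictly better for almost every Gaussian distribution (Proposition~\ref{prop:frames}). Finally, we treat residual blocks, the visual fidelity of $\varphi(x)$, and its storage with finitely many bits.

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, $\Ball_R$ is the closed ball of radius $R$ about $0\in\R^n$, and $\one$ is a vector of ones. The product $\odot$ and exponentials of vectors act entrywise. We write $u_{\le j}=(u_1,\dots,u_j)$, $u_{<j}=u_{\le j-1}$, and $\E[X;G]$ for the integral of $X$ over an event $G$. The oscillation of a map on a set is the diameter of its image.

\section{Related Work}
Invertible networks were brought to image rescaling in \cite{xiao} and developed in \cite{liang}. They also serve as autoencoders in model reduction \cite{botteghi}. Their usual components are affine couplings \cite{dinh}, ActNorm and $1\times1$ convolutions \cite{glow}, and residual blocks \cite{behrmann}. To our knowledge, \cite{bao} is the only earlier analysis of $e^*$ for this architecture. Reconstruction bounds for other models are proved in \cite{kvalheim}, for unrestricted continuous autoencoders, and in \cite{medina}, for autoencoders that use one forward map in both stages.

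Deep coupling flows are universal approximators \cite{teshima}, but this does not determine their error at a given depth. Closest to our construction is the work of Koehler, Mehta and Risteski \cite{koehler}. They approximate distributions with three couplings on two equal halves of the coordinates, by storing a rounded copy of one half together with a rescaled copy of the other. We borrow this packing idea. Here it has to be carried through unequal splits and several levels, and the decoder has to be the inverse of the encoding network.

Our Gaussian lower bounds use the principle of Wasilkowski and Wo\'zniakowski \cite{ww} that adaption does not help on the average. Theorem~\ref{thm:res}(iii) is akin to the doubling of dimension for residual networks in \cite{zhang}.

\section{The Deep LR2Flow Model}
This section describes the network and the measurement schemes attached to it, and then states the main results.

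\subsection{The Construction of Networks and Schemes}
Fix integers $T,M\ge1$ and $k\ge s\ge2$, and let $d_l=n/s^l$ and $d=d_T$. Level $l$ has a frame $W_l\in\R^{kd_l\times d_{l-1}}$ with $W_l^\top W_l=I$. Its output consists of $k$ subbands and is written $c=(u,w)$, where $u\in\R^{d_l}$ is the first subband. We call $W_l$ a \emph{filter bank} if it applies $k$ periodic convolutions to each color and keeps a sublattice of index $s$. The linear B-spline frame has $(k,s)=(3,2)$ in one dimension and $(9,4)$ in two.

The flow $f^{(l)}$ is a composition of $M$ blocks
\[
c\mapsto g\big((KS\otimes I)c+b\big),
\]
each with its own parameters. Here $K\in O(k\gamma_l)$ is the $1\times1$ convolution, while the positive diagonal matrix $S$ and the channelwise bias $b$ come from ActNorm. The number $\gamma_l$ of channels per subband is $1$ for grayscale images, as in \cite[Section~3.1]{bao}, and $3$ for color images. We also allow $\gamma_l=d_l$, which we call \emph{dense mixing}. Then $K$ is an arbitrary orthogonal matrix, as in \cite[Theorem~C.1]{bao}. The map $g$ is an affine coupling or a residual block:
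\begin{align}
g(u,w)&=\big(u,\ e^{\rho(u)}\odot w+\eta(u)\big), &&\rho,\eta\text{ Borel},\label{eq:coupling}\\
g(c)&=c+\phi(c), &&\Lip(\phi)\le L,\quad 0<L<1\text{ fixed}.\label{eq:res}
\end{align}
Starting from $x^{(0)}=x$ and $\hat x^{(T)}=y$, the forward and backward passes are
\[
(x^{(l)},z^{(l)})=f^{(l)}(W_lx^{(l-1)}),\qquad
\hat x^{(l-1)}=W_l^\top(f^{(l)})^{-1}(\hat x^{(l)},z^{(l)}).
\]
We put $\varphi(x)=x^{(T)}$ and $\Psi(y,z)=\hat x^{(0)}$, where $z=(z^{(1)},\dots,z^{(T)})$. Thus $\Psi$ is a left inverse of the forward pass.

Suppose that the blocks are of type \eqref{eq:coupling}. The last coupling of each level has no effect on $\varphi$, and we call it \emph{terminal}. Number the other couplings $g_1,\dots,g_{J-1}$, where $J=T(M-1)+1$. Collecting the affine operations between them gives
\begin{equation}\label{eq:chain}
\tilde v_1=A_1x+b_1,\qquad \tilde v_{j+1}=A_{j+1}g_j(\tilde v_j)+b_{j+1},\qquad \varphi(x)=\tilde v_J .
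\end{equation}
Each $A_j$ is a product of matrices $KS\otimes I$, frames, and restrictions to the first subband.

A \emph{scheme} consists of a choice of all the matrices $K,S$ and of Borel maps $r_1,\dots,r_{J-1}$. It computes
\begin{equation}\label{eq:scheme}
v_1=A_1x,\qquad v_{j+1}=A_{j+1}\big(u_j,\ e^{r_j(u_{\le j})}\odot w_j\big),
\end{equation}
where $v_j=(u_j,w_j)$ for $j<J$ and $u_J=v_J$. We split $\tilde v_j$ in the same way. The \emph{record} of the scheme is $u_{\le J}$. Each $u_j$ is the product of $x$ with a matrix determined by $u_{<j}$. The record is therefore a sequence of adaptive linear measurements, and their number $d+(M-1)\sum_{l=1}^Td_l$ equals $D$ in \eqref{eq:D}. A network must reconstruct $x$ from $d$ numbers by running backward, whereas we allow a scheme to apply any estimator to all $D$ numbers.

\subsection{Reconstruction Error Analysis}
Let $x$ have a distribution $q$ with finite second moment and covariance $\Sigma$. Let $z\sim\mathcal N(0,\sigma^2I)$ be independent of $x$, with $\sigma\ge0$. As in \cite{bao}, we study
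\[
e^*=\inf\ \E\|x-\Psi(\varphi(x),z)\|^2,
\]
where the infimum is over the parameters of all blocks.

\textbf{Case I: affine coupling layers.} Our main theorem says that networks and schemes are equally powerful.

\begin{theorem}\label{thm:main}
For all $T$, $M$, $q$, $\sigma$ and all frames,
\begin{equation}\label{eq:main}
e^*=\inf_{\text{schemes}}\ \E\big\|x-\E[x\mid u_{\le J}]\big\|^2 .
\end{equation}
The value is unchanged if all $\rho,\eta$ are required to be bounded and continuous.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. In particular, $e^*$ does not depend on $\sigma$. For $T=M=1$, the scheme with $K=S=I$ gives the first expression in \eqref{eq:old}. The next result is the counterpart of the second.

\begin{theorem}\label{thm:spectral}
If $q$ is Gaussian, then $e^*\ge\sum_{i>D}\lambda_i$. With dense mixing, $e^*\le\sum_{i>D}\lambda_i$ for every $q$. Hence, for Gaussian data and dense mixing,
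\[
e^*=\sum_{i>D}\lambda_i .
\]
\end{theorem}

For example, $\times4$ image rescaling has $s=4$ and $T=2$. One, two, three and four blocks per level then match principal component analysis with $d$, $6d$, $11d$ and $16d=n$ components. The depth at which the error vanishes is the same without dense mixing.

\begin{theorem}\label{thm:threshold}
Let the frames be filter banks. If $M\ge s$, then $e^*=0$ for every $q$. If $M<s$, then $e^*>0$ for every $q$ with a density, and $q=\mathcal N(0,I)$ has
\[
e^*=\frac{s-M}{s-1}\,(n-d).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:gauss}. For a single level, all network parameters can be eliminated from \eqref{eq:main}. Let $T=\gamma_1=1$, and let $c_p\in\R^k$ collect the coefficients of $W_1x$ at the LR site $p\in\{1,\dots,d\}$. A \emph{local strategy} observes
\[
o_j=\big(\langle a_{j,p},c_p\rangle\big)_{p=1}^d,\qquad j=1,\dots,M.
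\]
The first vector $a_{1,p}=a_1\in\R^k$ is common to all sites. For $j\ge2$, each $a_{j,p}\in\R^k$ is an arbitrary Borel function of $o_{<j}$.

\begin{theorem}\label{thm:local}
If $T=\gamma_1=1$, then for every $q$,
\[
e^*=\inf_{\text{local strategies}}\ \E\big\|x-\E[x\mid o_{\le M}]\big\|^2 .
\]
Consequently, $e^*$ depends on a filter bank only through the linear span of its filters, and enlarging that span cannot increase $e^*$.
\end{theorem}

See Appendix~\ref{app:local} for the proof. In words, \emph{each additional block is worth exactly one freely chosen filter output at each LR site}.

\textbf{Case II: invertible residual blocks.} A residual block can act nonlinearly on all subbands at once, and the required depth no longer depends on $s$.

\begin{theorem}\label{thm:res}
For blocks of type \eqref{eq:res}, the following hold for every $\sigma\ge0$.
\begin{enumerate}
\item[(i)] If $M\ge2$, then $e^*=0$ for all $T$, $q$ and all frames.
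\item[(ii)] If $T=M=1$, $W_1$ is an orthogonal matrix, and $q$ has a density bounded away from zero on some ball, then $e^*>0$.
\item[(iii)] If $T=M=1$ and the subbands can be split into two groups, each of which determines $x$, then $e^*=0$ for every $q$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:res}. Passing from one orthonormal basis to the normalized union of two thus lowers the required depth from two blocks to one.

\begin{remark}
We do not compare with the single-block bound of \cite[Proposition~3.4]{bao}. As printed, its right-hand side vanishes for the admissible choice $f\equiv-\one$, which part (ii) rules out.
\end{remark}

\section{Applications of the Error Formula}
Throughout this section the blocks are affine couplings.

\subsection*{Choice of the frame}
The experiments in \cite{bao} compare the B-spline frame, the Haar basis and PixelUnshuffle. Denote their optimal errors by $e^*_{\rm sp}$, $e^*_{\rm H}$ and $e^*_{\rm P}$. The formulas \eqref{eq:old} do not involve the high-pass filters, so they cannot detect redundancy. Theorem~\ref{thm:local} can.

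\begin{proposition}\label{prop:frames}
Consider periodic grayscale images with even side lengths at least $4$, and let $T=\gamma_1=1$.
\begin{enumerate}
\item[(i)] For all $q$ and $M$, we have $e^*_{\rm sp}\le e^*_{\rm H}=e^*_{\rm P}$.
\item[(ii)] If $M\le3$ and $q$ is Gaussian, then $e^*_{\rm sp}<e^*_{\rm H}$ for Lebesgue-almost every positive definite $\Sigma$.
\item[(iii)] There is a Gaussian $q$ with $e^*_{\rm sp}=0$ and $e^*_{\rm H}=4-M$ for $M=1,2,3$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:local}. By Theorem~\ref{thm:threshold}, the range $M\le3$ is the largest possible.

\subsection*{Image rescaling}
In rescaling, $\varphi(x)$ should also resemble a reference $\beta(x)$, such as the bicubic reduction of $x$. One more block removes any conflict between the two goals.

\begin{proposition}\label{prop:fidelity}
Let the frames be filter banks and let $M\ge s+1$. For every $\beta\in L^2(q;\R^d)$,
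\[
\inf\Big(\E\|x-\Psi(\varphi(x),z)\|^2+\E\|\varphi(x)-\beta(x)\|^2\Big)=0 .
\]
\end{proposition}

\subsection*{Image compression}
The gain from depth survives when the LR image is stored with $B$ bits per entry. Let $\mathcal Q_B$ round to the nearest point of $\{0,\dots,2^B-1\}^d$, and let
\[
e_B^*=\inf\ \E\|x-\Psi(\mathcal Q_B(\varphi(x)),z)\|^2 .
\]

\begin{proposition}\label{prop:bits}
Assume dense mixing and $2\le M\le s$, and let $q$ be a nondegenerate Gaussian. There are constants $c_1,c_2>0$ such that, for all large $B$,
\[
c_1\,2^{-2Bd/D}\ \le\ e_B^*-\sum_{i>D}\lambda_i\ \le\ c_2\,B\,2^{-2Bd/D}.
\]
\end{proposition}

The last two propositions are proved in Appendix~\ref{app:gauss}.

\section{Conclusion}
We determined the optimal error of LR2Flow with affine couplings at every depth. The depth fixes the number $D$ of linear measurements that the LR image can carry, and the frame fixes which measurements are available.

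These results concern infima. As in the coupling analysis of \cite{bao}, the maps $\rho,\eta$ need not be small networks, convolutional, or uniformly Lipschitz. At the depth $M=8$ used there, all three filter banks have $e^*=0$. Explaining the differences observed between them at that depth requires taking such restrictions, finite precision, or training into account.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $j<J$, let $N_j$ be the linear map that sends $w$ to the $u$-part of $A_{j+1}(0,w)$. A scheme is \emph{regular} if all $r_j$ are bounded and continuous, all $N_j$ are nonzero, and $N_{J-1}$ is surjective. We first prove three lemmas.

\begin{lemma}\label{lem:regular}
Let $M\ge2$. The record of any scheme is a limit in probability of records of regular schemes.
\end{lemma}

\begin{proof}
Apply Lusin's theorem to each $r_j$ under the law of $u_{\le j}$. This gives bounded continuous rules that produce the same record outside an event of arbitrarily small probability. With such rules, the record depends continuously on the matrices $K$.

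Now perturb these matrices. In each block other than the first of its level, make the upper right $\gamma_l\times(k-1)\gamma_l$ corner of $K$ surjective. In the first block, make the top $d_l$ rows of $(KS\otimes I)W_l$ not all zero. Each condition fails only on a proper algebraic subset of each component of $O(k\gamma_l)$, so the perturbation can be arbitrarily small. If $N_j$ does not pass to a new level, it is now surjective, and this includes $j=J-1$. Otherwise it is a surjection followed by a nonzero map.
\end{proof}

The next lemma replaces the memory of a scheme by a code carried in the translations $\eta_j$.

\begin{lemma}\label{lem:encode}
Fix a regular scheme with $M\ge2$, a finite measure $\mu$ on $\R^n$, and $R,\varepsilon>0$. There are finitely many disjoint compact convex cells $C\subset\Ball_R$, whose union $G$ satisfies $\mu(\Ball_R\setminus G)<\varepsilon$, together with matrices $H_C$ and continuous maps $\varphi_0,\pi$ on $\R^n$, such that:
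\begin{enumerate}
\item[(a)] on each cell, $u_{<J}$ has oscillation at most $\varepsilon$, $\varphi_0(x)-H_Cx$ is constant, and $\|H_Cx-u_J(x)\|\le\varepsilon$;
\item[(b)] the sets $\pi(C)$ are pairwise disjoint, and $\varphi_0$ grows at most linearly;
\item[(c)] for every $\tau>0$ and every bounded continuous $\R^d$-valued map $h$, some network with bounded continuous $\rho,\eta$ has $\varphi=\tau\varphi_0+h\circ\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_j(x)=H_j(x)x$, where $H_j$ is the bounded continuous matrix function given by \eqref{eq:scheme}. The network will use the matrices of the scheme and zero biases. Fix $\delta>0$. Below, $o(1)$ denotes quantities that tend to zero with $\delta$, uniformly over cells and their points.

We construct families of cells $\mathcal C_0=\{\Ball_R\},\mathcal C_1,\dots,\mathcal C_{J-1}$ along with the couplings. The induction hypothesis at stage $j$ is that $g_1,\dots,g_{j-1}$ have been chosen, that the sets $\tilde u_j(C)$ for $C\in\mathcal C_{j-1}$ are pairwise disjoint, and that on each such $C$,
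\begin{equation}\label{eq:induction}
\tilde v_j(x)=H_{j,C}\,x+\text{const},\qquad H_{j,C}=H_j(x)+o(1),\qquad \operatorname{osc}u_{<j}=o(1).
\end{equation}
It holds for $j=1$.

Assume it for some $j<J$. Choose finitely many disjoint closed boxes $Q$ of diameter at most $\delta$ whose preimages under $\tilde u_j$ cover $\Ball_R$ up to $\mu$-measure $\varepsilon/J$. To do so, take a grid whose faces are null for the image measure, and shrink its boxes slightly. Let $\mathcal C_j$ consist of the nonempty sets
\[
C'=C\cap\tilde u_j^{-1}(Q),\qquad C\in\mathcal C_{j-1}.
\]
They are compact and convex, and their images under $\tilde u_j$ are disjoint. By \eqref{eq:induction}, $u_j=\tilde u_j+\text{const}+o(1)$ on $C'$, so $u_{\le j}$ has oscillation $o(1)$ there.

Pick $x_{C'}\in C'$. By Tietze's theorem there are bounded continuous $\rho_j,\eta_j$ with
\[
\rho_j=r_j(u_{\le j}(x_{C'})),\qquad \eta_j=\eta_{C'}\qquad\text{on }\tilde u_j(C'),
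\]
for any prescribed vectors $\eta_{C'}$. Then $\tilde v_{j+1}$ is affine on $C'$. Its linear part does not depend on $\eta_{C'}$, and it equals $H_{j+1}(x)+o(1)$ because $r_j$ is uniformly continuous on $u_{\le j}(\Ball_R)$. The vector $\eta_{C'}$ translates the compact set $\tilde u_{j+1}(C')$ by $N_j\eta_{C'}$. Since $N_j\ne0$, we can make these finitely many sets disjoint. This completes the induction.

For small $\delta$, the cells of $\mathcal C_{J-1}$ satisfy (a) and (b) with $H_C=H_{J,C}$, $\varphi_0=\tilde v_J$ and $\pi=\tilde u_{J-1}$. For (c), let $N^\dagger$ be a right inverse of $N_{J-1}$. Add $\tau^{-1}N^\dagger h$ to $\eta_{J-1}$, and multiply the matrix $S$ of the very last block by $\tau$.
\end{proof}

It remains to make the backward pass act as a good estimator. This is done by the terminal couplings.

\begin{lemma}\label{lem:decode}
Fix all layers of the flows other than the terminal couplings. Assume that they are homeomorphisms which, together with their inverses, grow at most linearly. Consider terminal couplings
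\[
(u,w)\mapsto\big(u,\ t(w-\zeta_l(u))\big),
\]
with $t>0$ and $\zeta_l$ bounded and continuous, so that $\Psi(y,z)=\Psi_1(y,z/t)$ with $\Psi_1$ continuous.
\begin{enumerate}
\item[(a)] For every bounded continuous $m:\R^d\to\R^n$, the $\zeta_l$ can be chosen so that $\Psi_1(y,0)=m(y)$ whenever $\varphi(m(y))=y$, and
\[
\|\Psi_1(y,z)\|\le c_0\,(1+\|y\|+\|z\|+\sup\|m\|)
\]
with $c_0$ independent of $m$.
\item[(b)] Suppose that $\varphi$ is affine on each of finitely many compact convex sets $C\subset\Ball_R$ with disjoint images and union $G$. For every Borel map $\psi$, the infimum of the error over these terminal couplings is at most
\begin{equation}\label{eq:decode}
\E\big[\|x-\psi(\varphi(x))\|^2;G\big]+\E\big[(2\|x\|+R+1)^2;G^c\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(x^{(l)},w^{(l)}(x))$ be the input of the terminal coupling of level $l$. Let $\varphi_l$ be the map $x^{(l)}\mapsto x^{(T)}$ computed by the later levels. Put $\zeta_l=w^{(l)}\circ m\circ\varphi_l$. If $\varphi(m(y))=y$, the forward pass sends $m(y)$ to $(y,0)$, so $\Psi_1(y,0)=m(y)$. The bound follows from linear growth.

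(b) Write $y=\varphi(x)$ and $m_0(y)=\E[x\mid y,\ x\in G]$. For almost every $x\in G$, the conditional law is carried by a single compact convex set $C\cap\varphi^{-1}(y)$, which therefore contains $m_0(y)$.

A continuous map on a compact metric space has a Borel right inverse on its image \cite{federer}. Apply this to $\varphi$ on $\Ball_1,\Ball_2,\dots$, and for each $y$ use the first ball that meets $\varphi^{-1}(y)$. We obtain a Borel map $m_1$ with $\varphi(m_1(y))=y$ and $\|m_1(y)\|\le\|x\|+1$ whenever $y=\varphi(x)$.

Set $m(y)=m_0(y)$ if $m_0(y)\in\Ball_R\cap\varphi^{-1}(y)$, and $m(y)=m_1(y)$ otherwise. Then $\varphi(m(y))=y$ and $\|m(y)\|\le\|x\|+R+1$. Since $m_0$ is the best estimator on $G$, the quantity $\E\|x-m(y)\|^2$ is at most \eqref{eq:decode}.

For $a\ge1$, Lusin's theorem gives a continuous $m'$ with $\|m'\|\le a$ such that the event $F_a=\{m'(y)\ne m(y)\}$ has probability at most
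\[
\mathbb P(\|m(y)\|>a)+a^{-3}=o(a^{-2})\qquad(a\to\infty).
\]
Apply (a) to $m'$ and let $t\to\infty$. By dominated convergence, the error tends to
\[
\E\|x-\Psi_1(y,0)\|^2\le\E\|x-m(y)\|^2+c_0'\,\E\big[(1+\|x\|+a)^2;F_a\big],
\]
with $c_0'$ independent of $a$. The last term tends to zero as $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Given a network, we define a scheme with the same matrices such that $\tilde v_j-v_j$ is a Borel function of $u_{<j}$ for every $j$. For $j=1$ the difference is $b_1$. If the claim holds for $j$, then $\tilde u_j$ is a function of $u_{\le j}$, and we set $r_j(u_{\le j})=\rho_j(\tilde u_j)$. Subtracting \eqref{eq:scheme} from \eqref{eq:chain} gives the claim for $j+1$. Hence $\varphi(x)$ is a function of the record. As $z$ is independent of $x$, the error of the network is at least $\E\|x-\E[x\mid u_{\le J}]\|^2$.

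\emph{Upper bound.} If $M=1$, a network can have $\varphi=u_1$, which is linear. Apply Lemma~\ref{lem:decode}(b) with the single cell $\Ball_R$ and let $R\to\infty$.

Let $M\ge2$. Bounded Lipschitz functions of the record are dense among its square integrable functions. By Lemma~\ref{lem:regular}, it therefore suffices to prove $e^*\le\E\|x-\psi(u_{\le J})\|^2$ for a regular scheme and a bounded Lipschitz $\psi$.

Apply Lemma~\ref{lem:encode} with $\mu=q$. Let $h$ take distinct constant values $y_C$ on the sets $\pi(C)$, and choose $\tau$ so small that the sets $\varphi(C)$ are disjoint. For $x\in G$, the value $\varphi(x)$ determines the cell $C$ and then $H_Cx$. It thus determines the record to within $2\varepsilon$. Lemma~\ref{lem:decode}(b) gives
\[
e^*\le\E\|x-\psi(u_{\le J})\|^2+O(\varepsilon)+(3R+1)^2\varepsilon+\E\big[(3\|x\|+1)^2;\|x\|>R\big].
\]
Let $\varepsilon\to0$ and then $R\to\infty$. All the maps $\rho,\eta$ used are bounded and continuous.
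\end{proof}

\section{Proofs of Theorems~\ref{thm:spectral} and~\ref{thm:threshold} and Propositions~\ref{prop:fidelity} and~\ref{prop:bits}}\label{app:gauss}
The lower bounds rest on the following standard fact, in the spirit of \cite{ww}.

\begin{lemma}\label{lem:gauss}
Let $x=\bar x+\Sigma^{1/2}\omega$ with $\omega\sim\mathcal N(0,I_n)$. Take $D\le n$ linear measurements of $x$, each chosen as a Borel function of the earlier results. There is a random orthonormal basis $f_1,\dots,f_n$ such that the $\xi_i=\langle f_i,\omega\rangle$ are independent standard normal variables, $f_i$ is a function of $\xi_{\le\min(i-1,D)}$, and all results are functions of $\xi_{\le D}$. Moreover,
\begin{equation}\label{eq:cov}
\Cov[x\mid\xi_{\le D}]=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2},\qquad \Pi=\sum_{i\le D}f_if_i^\top .
\end{equation}
\end{lemma}

\begin{proof}
Up to a known constant, the $i$-th result is the inner product of $\omega$ with a vector determined by $\xi_{<i}$. Let $f_i$ be the normalized component of this vector orthogonal to $f_1,\dots,f_{i-1}$. If that component is zero, or if $i>D$, use instead the first coordinate vector with a nonzero such component. By induction, conditionally on $\xi_{<i}$, the vector $\omega-\sum_{j<i}\xi_jf_j$ is standard Gaussian on the orthogonal complement of $f_1,\dots,f_{i-1}$. All the assertions follow.
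\end{proof}

For the upper bounds we use \emph{cyclic schemes}. They have $S=I$ and $r_j=0$. The first block of level $l$ has a matrix $K_l$ to be chosen, and in every later block $K$ shifts the subbands cyclically. The $M$ blocks then bring the subbands of $(K_l\otimes I)W_lx^{(l-1)}$ to the first position one after another. The first $M-1$ of them are recorded, and the $M$-th becomes $x^{(l)}$. Suppose that
\begin{equation}\label{eq:bij}
\text{the first $s$ subbands of $(K_l\otimes I)W_l$ form an invertible matrix, for every $l$.}
\end{equation}
If $M\le s$, each level maps onto its first $M$ subbands, so the record is a linear map of rank $D$. If $M>s$, then $u_{\le s}$ already determines $x$. In either case the rank is $\min(D,n)$. For $M\ge2$ these schemes are regular, since they meet the two conditions in the proof of Lemma~\ref{lem:regular}.

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
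The lower bound is trivial for $D\ge n$. For $D<n$, the matrix $\Pi$ is an orthogonal projection of rank $D$. By Ky Fan's principle, the trace of \eqref{eq:cov} is at least $\sum_{i>D}\lambda_i$. Now apply Theorem~\ref{thm:main}.

With dense mixing, $W_l^\top W_l=I$ allows us to take $K_lW_l=\binom{I}{0}$ for $l\ge2$ and $K_1W_1=\binom{O}{0}$ for any $O\in O(n)$. The record of the cyclic scheme contains $\min(D,n)$ distinct coordinates of $Ox$. Choose the corresponding rows of $O$ to be leading eigenvectors of $\Sigma$. Estimating the remaining coordinates by their means gives the error $\sum_{i>D}\lambda_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
On each color, the discrete Fourier transform over the sublattice makes $W_l$ block diagonal, with finitely many complex $k\times s$ blocks $\widehat W$ of rank $s$. Each $\det(F\widehat W)$ is a nonzero polynomial in $F\in\R^{s\times k}$. Choose $F$ at which none of them vanishes, orthonormalize its rows, and complete it to an orthogonal matrix acting on the subband index. This gives \eqref{eq:bij}. Hence $e^*=0$ if $M\ge s$. If $M<s$ and $q=\mathcal N(0,I)$, it gives $e^*\le n-D$. Theorem~\ref{thm:spectral} gives equality, and $n-D=\frac{s-M}{s-1}(n-d)$.

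Now let $M<s$, so that $D<n$, and let $q$ have a density. Put $\nu=\mathcal N(0,I)$. Since $q\ll\nu$, there is $t>0$ such that every set of $\nu$-measure at most $t$ has $q$-measure at most $1/2$. Take any scheme and any estimator $\psi$, and apply Lemma~\ref{lem:gauss} under $\nu$. The event $\|x-\psi(u_{\le J})\|\le t$ confines $\xi_{D+1}$ to an interval of length $2t$ determined by $\xi_{\le D}$. Its $\nu$-measure is therefore at most $2t/\sqrt{2\pi}\le t$. Thus $e^*\ge t^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fidelity}]
Use a cyclic scheme satisfying \eqref{eq:bij}. As $M>s$, the vector $u_{<J}$ determines $x$. So $x$ and $\beta(x)$ are arbitrarily close in $L^2$ to $\psi(u_{<J})$ and $\beta_0(u_{<J})$ for bounded Lipschitz $\psi,\beta_0$. In the proof of Theorem~\ref{thm:main}, choose the distinct values $y_C$ within $\varepsilon\le1$ of $\beta_0(u_{<J}(x_C))$, where $x_C\in C$. Choose $h$ with $\|h\|\le\sup\|\beta_0\|+1$, and $\tau$ so small that also $\E\|\tau\varphi_0\|^2\le\varepsilon$. Then $\varphi\to\beta_0(u_{<J})$ in $L^2$ as $\varepsilon\to0$ and $R\to\infty$, and the bound on the reconstruction error is unchanged.
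\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
\emph{Lower bound.} Fix a network and a value of $z$. The reconstruction $\hat x=\bar x+\Sigma^{1/2}\hat\omega$ takes at most $2^{Bd}$ values and is a function of the record of a scheme. By Lemma~\ref{lem:gauss} and the orthogonality of conditional expectation,
\[
\E\|x-\hat x\|^2\ge\sum_{i>D}\lambda_i+\lambda_n\,\E\Big\|\sum_{i\le D}\xi_if_i-\hat\omega\Big\|^2 .
\]
For a fixed vector $v$, the inequality $\|\sum_{i\le D}\xi_if_i-v\|\le t$ implies $|\xi_i-\langle f_i,v\rangle|\le t$ for all $i\le D$. Conditioning successively shows that this has probability at most $t^D$. With $t^D=2^{-Bd-1}$, a union bound over the values of $\hat\omega$ shows that the last expectation is at least $t^2/2$.

\emph{Upper bound.} Use the cyclic scheme whose record is the vector of the $D$ leading principal coordinates. Let $\kappa=\lfloor2^{(B-1)d/D}\rfloor$, and divide $[-a,a]^D$ into $\kappa^D$ equal cubes, where $a$ is a large constant times $\sqrt B$. The lattice $\{0,\dots,2^B-1\}^d$ contains
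\[
\lfloor2^B/\kappa\rfloor^d\ge(2^{B-1}/\kappa)^d\ge\kappa^{D-d}
\]
disjoint translates of $\{0,\dots,\kappa-1\}^d$. Assign one to each cube in the $D-d$ variables $u_{<J}$. With $\tau=\kappa/(2a)$, this gives a step function $\beta_0$ such that the label
\[
Y=\mathcal Q_B\big(\tau u_J+\beta_0(u_{<J})\big)
\]
is constant on the interior of each of the $\kappa^D$ cubes and distinguishes them.

For the label $y$ of a cube, let $m(y)$ have the center of that cube as its leading principal coordinates and agree with $\bar x$ in the others. For other lattice points put $m(y)=\bar x$. The Gaussian tail bound gives
\[
\E\|x-m(Y)\|^2\le\sum_{i>D}\lambda_i+Da^2/\kappa^2+O(2^{-2B}),
\]
which is the required estimate. After an arbitrarily small perturbation of $m$, the vectors $u_1(m(y))$ are distinct.

To realize this code, apply Lemma~\ref{lem:encode} with $\mu=q+\sum_y\delta_{m(y)}$, large $R$ and small $\varepsilon<1$. Each $m(y)$ lies in a cell, and these cells are distinct. Their total $q$-measure tends to zero with $\varepsilon$, because $u_1$ has no atoms under $q$. Choose $h$ so that $\varphi(m(y))=y$ for every lattice point $y$, and so that
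\[
\varphi(x)=\tau H_Cx+\beta_0(u_{<J}(x_C))
\]
on every other cell $C$, where $x_C\in C$. The label $Y$ is a locally constant function of the record off a null set. Hence $\mathcal Q_B(\varphi(x))=Y$ with probability tending to one as $\varepsilon\to0$ and $R\to\infty$. Extend $m$ to a bounded continuous map and apply Lemma~\ref{lem:decode}(a) with $t\to\infty$. The error tends to $\E\|x-m(\mathcal Q_B(\varphi(x)))\|^2$, which in turn tends to $\E\|x-m(Y)\|^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:local} and Proposition~\ref{prop:frames}}\label{app:local}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
A scheme acts on each $c_p$ by $k\times k$ matrices determined by the past record, and the first matrix is common to all sites. So every scheme is a local strategy. In the converse direction, the difficulty is that the scales $e^{r_j}$ must be positive.

Fix a strategy and a bounded Lipschitz estimator. As in Lemma~\ref{lem:regular}, we may take its rules bounded and continuous. Uniformly small changes of the rules then change the error little. We may therefore assume that the first two entries of $a_1$ are nonzero. Let $f$ be a unit vector orthogonal to $a_1$ and supported on the first two coordinates. After a further small change, the rules $a_{2,p}$ take finitely many values $a$, all with $\langle a,f\rangle\ne0$. We construct a scheme whose record determines $o_{\le M}$.

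\emph{The first block.} For $\theta\ge0$ put $\Gamma_\theta=\operatorname{diag}(1,1,\theta,\dots,\theta)$ and $v_\theta=\Gamma_\theta a_1/\|\Gamma_\theta a_1\|$. Then $v_\theta\perp f$. Choose $K_\theta\in O(k)$, continuous at $\theta=0$, with
\[
K_\theta v_\theta=(1,0,\dots,0),\qquad K_\theta f=(0,\one)/\sqrt{k-1}.
\]
Take $K=K_\theta$ and $S=\Gamma_\theta^{-1}$ with $\theta>0$. The first row of $KS$ is proportional to $a_1$, so $u_1$ determines $o_1$. Also,
\[
\langle a,c_p\rangle=\langle K_\theta\Gamma_\theta a,\ KSc_p\rangle .
\]
Since $\Gamma_0a\in\operatorname{span}(v_0,f)$, the last $k-1$ entries of $K_\theta\Gamma_\theta a$ all tend to $\langle a,f\rangle/\sqrt{k-1}$ as $\theta\to0$. Fix $\theta$ so small that, for each of the finitely many $a$, these entries are nonzero and have a common sign.

\emph{The later blocks.} Take $S=I$, and let $K$ be the reflection that exchanges $(1,0,\dots,0)$ and $\one/\sqrt k$. Then $K=K^{-1}$, and its first row is $\one^\top/\sqrt k$. Suppose that $u_{\le j}$ determines $o_{\le j}$, and call a quantity known if it is a function of $u_{\le j}$. The state $(u_{j,p},w_{j,p})$ at site $p$ is a known invertible matrix times $c_p$. Hence, for some known $\alpha\in\R$ and $\vartheta\in\R^{k-1}$,
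\[
o_{j+1,p}=\alpha u_{j,p}+\langle\vartheta,w_{j,p}\rangle,
\qquad\text{while}\qquad
\sqrt k\,u_{j+1,p}=u_{j,p}+\langle e^{r_{j,p}},w_{j,p}\rangle .
\]
For $j=1$, the choice of $\theta$ allows $e^{r_{1,p}}=\pm\vartheta$. For $j\ge2$, the identity $K=K^{-1}$ shows that
\[
\langle\one,w_{j,p}\rangle=\sqrt k\,u_{j-1,p}-u_{j,p}
\]
is known, and we take $e^{r_{j,p}}=\vartheta+(1+\|\vartheta\|)\one$. In both cases $u_{\le j+1}$ determines $o_{j+1}$. The formula now follows from Theorem~\ref{thm:main}.

For a filter bank, the functionals $\langle a,c_p\rangle$ are exactly the outputs at $p$ of the filters in the span. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frames}]
Identify the sites with the pixels having even coordinates. A filter $a$ returns $\sum_i a[i]\,x[p+i]$ at the site $p$. We call $p+\{0,1\}^2$ the patch of $p$, and write $\delta_i$ for the indicator of the pixel or offset $i$.

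(i) The Haar filters and the PixelUnshuffle filters both span all filters on $\{0,1\}^2$. The one-dimensional B-spline filters are multiples of $(1,2,1)$, $(-1,2,-1)$ and $(1,0,-1)$, so their tensor products span all filters on $\{-1,0,1\}^2$. Apply Theorem~\ref{thm:local}.

(ii) Here $D=Md<n$. Let $\mathcal U_{\rm H}\subset\mathcal U_{\rm sp}$ be the sets of $D$-dimensional subspaces of $\R^n$ spanned by the measurements of a nonadaptive local strategy for the two frames. Both are semialgebraic subsets of the Grassmannian. The elements of $\mathcal U_{\rm H}$ are the sums $U=\bigoplus_pU_p$, where $U_p$ is an $M$-dimensional space supported on the patch of $p$ and the $U_p$ share a line up to translation. Hence $\mathcal U_{\rm H}$ is compact.

Put $\Omega=\Sigma^{-1}$, and let the columns of $Y$ and $Z$ be orthonormal bases of $U$ and $U^\perp$. If $\Pi$ projects onto $\Sigma^{1/2}U$, the trace of \eqref{eq:cov} is
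\[
\Phi_\Omega(U)=\Tr\big((Z^\top\Omega Z)^{-1}\big).
\]
Thus $e^*_{\rm sp}\le\inf_{\mathcal U_{\rm sp}}\Phi_\Omega$. In a Haar strategy, a filter that is linearly dependent on the earlier ones at its site can be replaced by an independent one without losing information. The measured subspace then always lies in $\mathcal U_{\rm H}$, and Lemma~\ref{lem:gauss} gives $e^*_{\rm H}=\min_{\mathcal U_{\rm H}}\Phi_\Omega$. So if $e^*_{\rm sp}=e^*_{\rm H}$, then $\Omega$ lies in the projection of the semialgebraic set
\[
X=\{(U,\Omega):\ U\in\mathcal U_{\rm H}\text{ minimizes }\Phi_\Omega\text{ over }\mathcal U_{\rm sp}\}.
\]
It suffices to prove $\dim X<n(n+1)/2$.

We use two standard facts \cite{bcr}. A semialgebraic set is a finite union of smooth semialgebraic submanifolds. If a semialgebraic map into a set of dimension $j$ has fibers of dimension at most $i$, then its domain has dimension at most $i+j$. Let $\mathcal S$ be one of the submanifolds making up $\mathcal U_{\rm H}$, and let $U\in\mathcal S$. Tangent vectors to the Grassmannian at $U$ are linear maps $U\to U^\perp$. Those tangent to $\mathcal S$ send each $U_p$ to vectors supported on the patch of $p$.

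We claim that some smooth curve in $\mathcal U_{\rm sp}$ through $U$ has a tangent without this property. Every pixel that is not a site can be written as $p+i$ with $i\in\{-1,0,1\}^2\setminus\{0,1\}^2$, and it then lies outside the patch of $p$.
\begin{itemize}
\item If $\delta_{p+i}\notin U$ for one such pixel, add $t\delta_i$ to the common first filter. The tangent sends a vector of $U_p$ to the projection of $\delta_{p+i}$ on $U^\perp$, which is nonzero and supported on another patch.
\item Otherwise $M=3$, and $U$ is spanned by the indicators of the pixels that are not sites. This $U$ is also measured by the filters $\delta_{(-1,0)},\delta_{(0,1)},\delta_{(1,1)}$. Add $t\delta_{(0,0)}$ to the first of them. The tangent sends $\delta_{p+(-1,0)}$ to $\delta_p$, which lies in another patch.
\end{itemize}

Therefore $(U,\Omega)\in X$ forces the differential $d\Phi_\Omega(U)$ to vanish on a space of dimension $\dim\mathcal S+1$ that does not depend on $\Omega$. Along the curve of subspaces whose complements are spanned by $Z+tYE$, this differential is
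\[
-2\Tr\big((Z^\top\Omega Z)^{-2}\,Z^\top\Omega Y\,E\big).
\]
Varying $Z^\top\Omega Y$ with $Z^\top\Omega Z$ fixed shows that $\Omega\mapsto d\Phi_\Omega(U)$ is a submersion. Each fiber of $X$ over $\mathcal S$ thus has dimension at most $n(n+1)/2-\dim\mathcal S-1$. This proves $\dim X<n(n+1)/2$.

(iii) Let $x$ be standard Gaussian on the patch $\{0,1\}^2$ and zero elsewhere. A Haar strategy makes $M$ measurements of these four variables, so $e^*_{\rm H}=4-M$ by Lemma~\ref{lem:gauss}. The B-spline low-pass outputs at $(2,2)$, $(2,0)$, $(0,2)$, $(0,0)$ determine successively $x[1,1]$, $x[1,0]$, $x[0,1]$, $x[0,0]$. Hence $e^*_{\rm sp}=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:res}}\label{app:res}
\begin{proof}
(i) Additional blocks can be the identity, so let $M=2$. First let $T=1$ and write $W_1x=(u,w)$. Choose finitely many disjoint closed boxes $Q$ of diameter at most $\delta$ such that the convex cells $\{x\in\Ball_R:w\in Q\}$ cover $\Ball_R$ up to $q$-measure $\delta$. Let $h$ be a bounded Lipschitz map that is constant on each box, with values more than $2R$ apart. The map
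\[
y=u+h(w)
\]
is affine on the cells, gives them disjoint images, and determines $x$ to within $\delta$ on their union. Apply Lemma~\ref{lem:decode}(b) with large $R$ and then small $\delta$. It gives a flow
\[
(u,w)\mapsto\big(y,\ t(w-\zeta(y))\big)
\]
with arbitrarily small error. By dominated convergence we may take $\zeta$ Lipschitz.

We realize this flow with $K=I$. The first block scales $w$ by $\alpha$ and then adds $h(\cdot/\alpha)$ of the second part to the first, giving $(y,\alpha w)$. The second block rescales this to $(\alpha y,tw)$ and then subtracts $t\zeta(\cdot/\alpha)$ of the first part from the second. For large $\alpha$ both residuals are $L$-Lipschitz. The factor $\alpha$ in the LR image does not change the reconstruction.

For $T>1$, choose the levels in order. Each $x^{(l)}$ has finite second moment, and the backward maps already chosen are Lipschitz. By the triangle inequality in $L^2$, each new level can be made to add arbitrarily little error.

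(ii) Identify $x$ with $W_1x$. Fix a network and a value of $z$, and put $P=\Psi(\varphi(\cdot),z)$. Let $S$ now denote the full $n\times n$ diagonal ActNorm matrix, and order the coordinates so that $S_{11}\ge\dots\ge S_{nn}$. The map $S\circ P\circ S^{-1}$ is Lipschitz with constant $\Lambda=(1+L)/(1-L)$. We need a lower bound that is independent of $S$.

Let $\Delta_i$ be the determinant of the leading $i\times i$ block of the Jacobian of $P$, and let $\mathrm{cof}_{ij}$, $j\le i$, be the cofactors of the last row of that block. Put $\Delta_0=1$. The image of $P$ lies in a Lipschitz image of $\R^d$, so $\Delta_n=0$ almost everywhere by the area formula. Expansion along the last row and conjugation by $S$ give
\[
\Delta_i-\Delta_{i-1}=\sum_{j\le i}\mathrm{cof}_{ij}\,\partial_j(P_i-x_i),
\qquad
|\mathrm{cof}_{ij}|\le\Lambda^{i-1}S_{ii}/S_{jj}\le\Lambda^{n-1}.
\]
The classical Piola identity $\sum_{j\le i}\partial_j\mathrm{cof}_{ij}=0$ holds in the sense of distributions for Lipschitz maps, by mollification. Let $V$ be the ball on which the density is bounded below, and fix $\chi\in C_c^\infty(V)$ with $\int\chi=1$. Summing over $i$ and integrating by parts yields
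\[
1=\Big|\int\chi\,(\Delta_n-\Delta_0)\,dx\Big|\le n^2\Lambda^{n-1}\sup\|\nabla\chi\|\int_V\|P(x)-x\|\,dx .
\]
By the Cauchy--Schwarz inequality, $\E\|P(x)-x\|^2$ is bounded below by a positive constant independent of the network and of $z$.

(iii) Write the coefficients as $(u,w_1,w_2)=(F_0x,F_1x,F_2x)$, where $(u,w_1)$ and $w_2$ are the two groups. The construction in (i), applied to $(u,w_1)$, gives Lipschitz maps $h,\psi$ such that $y=u+h(w_1)$ makes $\E\|x-\psi(y)\|^2$ arbitrarily small. Since $F_2^\top$ is surjective, there is a Lipschitz map $\zeta$ with
\[
F_0^\top(y-h(0))+F_2^\top\zeta(y)=\psi(y).
\]
Consider the flow
\[
(u,w_1,w_2)\mapsto\big(t^2y,\ t^4w_1,\ t(w_2-\zeta(y))\big).
\]
It is an ActNorm with scales $(t^2,t^4,t)$ followed by a map of the form \eqref{eq:res} whose residual has Lipschitz constant $O(1/t)$. For large $t$ it is therefore a single admissible block. As $t\to\infty$, the reconstructed coefficients converge in $L^2$ to $(y-h(0),0,\zeta(y))$, so the reconstruction converges to $\psi(y)$.
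\end{proof}

\begin{thebibliography}{99}
\bibitem{bao} C.~Bao, T.~Pang, Z.~Shen, D.~Zheng, and Y.~Zou, \emph{Enhancing low-resolution image representation through normalizing flows}, arXiv:2601.06834, 2026.
\bibitem{behrmann} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, and J.-H. Jacobsen, \emph{Invertible residual networks}, in ICML, 2019, pp.~573--582.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{botteghi} N.~Botteghi, S.~Glas, and C.~Brune, \emph{Deep invertible autoencoders for dimensionality reduction of dynamical systems}, arXiv:2603.13496, 2026.
\bibitem{dinh} L.~Dinh, J.~Sohl-Dickstein, and S.~Bengio, \emph{Density estimation using Real NVP}, arXiv:1605.08803, 2016.
\bibitem{federer} H.~Federer and A.~P. Morse, \emph{Some properties of measurable functions}, Bull. Amer. Math. Soc., 49 (1943), pp.~270--277.
\bibitem{glow} D.~P. Kingma and P.~Dhariwal, \emph{Glow: Generative flow with invertible $1\times1$ convolutions}, in NeurIPS, 2018.
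\bibitem{koehler} F.~Koehler, V.~Mehta, and A.~Risteski, \emph{Representational aspects of depth and conditioning in normalizing flows}, arXiv:2010.01155, 2020.
\bibitem{kvalheim} M.~D. Kvalheim and E.~D. Sontag, \emph{Why should autoencoders work?}, arXiv:2310.02250, 2023.
\bibitem{liang} J.~Liang, A.~Lugmayr, K.~Zhang, M.~Danelljan, L.~Van~Gool, and R.~Timofte, \emph{Hierarchical conditional flow: A unified framework for image super-resolution and image rescaling}, in ICCV, 2021, pp.~4076--4085.
\bibitem{medina} P.~Medina and H.~P.~G. Lam, \emph{Sharp reconstruction bounds for autoencoders using the same forward map}, arXiv:2609.20333, 2026.
\bibitem{teshima} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama, \emph{Coupling-based invertible neural networks are universal diffeomorphism approximators}, in NeurIPS, 2020, pp.~3362--3373.
\bibitem{ww} G.~W. Wasilkowski and H.~Wo\'zniakowski, \emph{Can adaption help on the average?}, Numer. Math., 44 (1984), pp.~169--190.
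\bibitem{xiao} M.~Xiao, S.~Zheng, C.~Liu, Y.~Wang, D.~He, G.~Ke, J.~Bian, Z.~Lin, and T.-Y. Liu, \emph{Invertible image rescaling}, in ECCV, 2020, pp.~126--144.
\bibitem{zhang} H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz, \emph{Approximation capabilities of neural ODEs and invertible residual networks}, in ICML, 2020, pp.~11086--11095.
\end{thebibliography}
\end{document}
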